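# An exponential quantum speedup for distributed approximate counting on bounded-degree graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give quantum algorithms for the partition functions of spin systems on bounded-degree graphs, in the CONGEST model of distributed computation. Consider a fixed permissive spin system in which, under every conditioning, the total correlation between a vertex and the vertices at distance $R$ is $o(1/R)$. We show that a quantum network with $n$ nodes and diameter $D$ approximates its partition function with relative error $\epsilon$ in $O(D)+\mathrm{polylog}(n/\epsilon)/\epsilon$ rounds. For fixed maximum degree $\Delta\ge3$, this covers independent sets at every fixed activity below the uniqueness threshold, matchings at every fixed activity, and colorings with $q\ge 11\Delta/6$ colors. For each of these problems, classical networks need $n^{\Omega(1)}$ rounds, already on graphs of maximum degree three and logarithmic diameter. Above the uniqueness threshold, quantum networks of logarithmic diameter also need $n^{\Omega(1)}$ rounds to count the weighted independent sets of a given subgraph of maximum degree $\Delta$. All the lower bounds are unconditional. The algorithm also gives quantum circuits of nearly linear size and polylogarithmic depth at constant $\epsilon$.

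## 1 Introduction

Many counting problems ask for the logarithm of a product. Luongo and Shao [1] studied the case of spectral sums $\mathrm{Tr}[f(A)]$, and counted the spanning trees of a graph by running amplitude estimation on a log-determinant. They also discussed how the speedup deteriorates when the depth of the computation is limited. This raises two questions. Can the quantum advantage for such global quantities be more than polynomial when depth is the resource that we measure? Can it extend to counting problems that have no determinant formula? We answer both for the following class of problems.

**Definition 1 (Log-partition function).** A spin system consists of a symmetric matrix $A\in\mathbb Q_{\ge0}^{q\times q}$ and a vector $\lambda\in\mathbb Q_{>0}^q$. For a graph $G=(V,E)$ and a configuration $\sigma\in[q]^V$, let
$$w(\sigma)=\prod_{v\in V}\lambda(\sigma_v)\prod_{uv\in E}A(\sigma_u,\sigma_v),\qquad Z(G)=\sum_\sigma w(\sigma).$$
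The log-partition function is $\log Z(G)$, and the Gibbs distribution is $\mu=w/Z$.

An absolute error $\epsilon$ on $\log Z$ is a relative error $O(\epsilon)$ on $Z$. The main example is the hard-core model, where $Z=\sum_I\lambda^{|I|}$ and $I$ ranges over the independent sets. Its logarithm is the spectral sum $\sum_j\log(1-\lambda/\zeta_j)$ over the zeros $\zeta_j$ of the independence polynomial, but we are given no matrix with this spectrum. On graphs of maximum degree $\Delta$, approximation takes polynomial time below
$$\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^{\Delta}}$$
and is NP-hard above it [2, 3, 4].

Both trace estimation and approximate counting write the answer as a sum of $n$ expectations, one per vertex. Suppose that each vertex draws $k$ independent samples of its own term. The error of the sum is then about $\sqrt{n/k}$, so a constant error requires $k\approx n$. A quantum vertex can instead apply its expectation as a phase, with negligible error, after a logarithmic number of coherent samples. The phases of different vertices add up exactly.

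Two obstacles stand between this observation and an algorithm. First, the samples must have polynomially small bias and must be cheap. The usual correlation decay algorithms read $n^{\Omega(1)}$ vertices to reach such a bias. Second, the $n$ samplers run at the same time, and too many of them may need the same link of the network. Most of this work is devoted to these two obstacles.

### 1.1 Main results

The spin system and the degree bound $\Delta$ are constants throughout. The graph $G$ is a subgraph of a network with $n$ nodes and diameter $D$, and it may be the whole network. The two hypotheses of the first theorem are defined in Section 1.2.

**Quantum algorithm for log-partition functions.**

**Theorem (Informal, see Theorem 9).** *For a permissive spin system with total correlation decay on graphs of maximum degree $\Delta$, a quantum network estimates $\log Z(G)$ with absolute error $\epsilon$ in $O(D)+\mathrm{polylog}(n/\epsilon)/\epsilon$ rounds.*

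In Section 3 we verify the hypotheses for the hard-core model with $\lambda<\lambda_c(\Delta)$, for matchings at every activity, and for $q$-colorings with $q\ge11\Delta/6$.

The algorithm translates into a circuit with $\widetilde O(n/\epsilon)$ gates and depth $\widetilde O(1/\epsilon)$. For comparison, classical annealing takes $\widetilde O(n^2/\epsilon^2)$ steps on such problems [5, 6], and the quantum algorithm of Cornelissen and Hamoudi [7] takes $\widetilde O(n^{5/4}/\epsilon)$ quantum walk steps.

**Classical lower bound.**

**Theorem (Informal, see Theorem 14).** *For independent sets and matchings at any fixed positive activity, and for $q$-colorings with fixed $q\ge3$, approximating $Z(G)$ takes $n^{\Omega(1)}$ classical rounds. This holds even when the network is $G$ itself, with maximum degree $3$ and diameter $O(\log n)$.*

**Quantum lower bound above the threshold.**

**Theorem (Informal, see Theorem 15).** *For fixed $\Delta\ge3$ and $\lambda>\lambda_c(\Delta)$, approximating the hard-core partition function of a subgraph of maximum degree $\Delta$ takes $n^{\Omega(1)}$ quantum rounds, even in networks of diameter $O(\log n)$.*

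Since $\lambda_c(6)<1<\lambda_c(5)$, we obtain the following round complexities for counting the independent sets of a subgraph within a factor of two, when $D=O(\log n)$.

| Degree bound | Classical | Quantum |
|---|---|---|
| $3\le\Delta\le5$ | $n^{\Omega(1)}$ | $\mathrm{polylog}(n)$ |
| $\Delta\ge6$ | $n^{\Omega(1)}$ | $n^{\Omega(1)}$ |

Polynomial quantum speedups in CONGEST are known for problems such as the diameter [8], while problems such as the minimum spanning tree admit essentially none [9]. An exponential gap is known for an exact promise problem imported from two-party communication [10]. There are also separations in the LOCAL model, where messages are unbounded (see, e.g., [11]). In LOCAL, the threshold $\lambda_c$ governs sampling and local inference [12, 13], but every problem takes $O(D)$ rounds there. We are not aware of an earlier superpolynomial distributed speedup for the partition function of a spin system.

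### 1.2 Preliminaries and notation

In the CONGEST model, the nodes of a connected network work in synchronous rounds. In each round they send $O(\log n)$ bits along each edge. In the quantum model they send $O(\log n)$ qubits, and they start with no entanglement. Each node knows $n$, its own $O(\log n)$-bit identifier, and which of its edges belong to $G$. A designated node must return the answer with probability at least $2/3$. Unless we refer to $D$, distances are measured in $G$. The notation $\widetilde O$ hides powers of $\log(n/\epsilon)$.

A spin system is *permissive* if for any spins $a_1,\dots,a_\Delta$ there is a spin $a$ with $A(a_i,a)>0$ for all $i$. A *pinning* $\tau$ is an assignment of spins to some of the vertices, such that no edge with both ends assigned has weight zero. The other vertices are *free*. A spin is *allowed* at a free vertex if assigning it gives a pinning.

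In a permissive system every pinning extends greedily to a configuration of positive weight, so the conditional distribution $\mu^\tau$ is defined. We write $\mu_v^\tau$ for its marginal at $v$. There is a constant $b>0$ such that $\mu_v^\tau(a)\ge b$ whenever $a$ is allowed. To see this, condition on all vertices at distance at least two from $v$. Setting $\sigma_v=a$ and extending greedily to the free neighbors gives one of constantly many configurations, and its weight is within a constant factor of the largest.

For free vertices $u$ and $v$, let
$$\mathrm{cov}^\tau(v,u)=\max_{a,s}\big|\mu^\tau(\sigma_v=a,\sigma_u=s)-\mu_v^\tau(a)\mu_u^\tau(s)\big|.$$
If $s$ is allowed at $u$, then
$$\big|\mu_v^{\tau,\,u=s}(a)-\mu_v^\tau(a)\big|\le \mathrm{cov}^\tau(v,u)/b.\tag{1}$$

**Definition 2 (Total correlation decay).** A spin system has total correlation decay on a class of graphs if there is a function $\delta$ with $R\,\delta(R)\to0$ such that, for every graph in the class, every pinning $\tau$, every free $v$ and every $R\ge1$,
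$$\sum_{u\text{ free},\ \mathrm{dist}(u,v)=R}\mathrm{cov}^\tau(v,u)\le\delta(R).$$

This is a covariance form of the total influence decay of [14]. The external results that we use are stated in Appendix A.

## 2 Quantum algorithms for log-partition functions

We first show how to add up $n$ expectations that are sampled by short walks with low congestion. We then construct such walks for marginal probabilities, and finally control their congestion.

### 2.1 Sums of local expectations

**Definition 3 (Token estimator).** In a token estimator of size $s$, each node $v$ has a uniformly random seed $\omega_v\in\{0,1\}^s$ and a token of $O(s)$ bits that contains the seed. The token starts at $v$. Its next content and its next edge are functions of its current content and of fixed classical data at the current node. Within $s$ steps it returns to $v$ with a value $X_v(\omega_v)\in\{\pm1\}$. We also require that, for every edge, the expected number of tokens that cross it is at most $s$.

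Spectral sums give the simplest example. For an adjacency matrix, the trace of the $k$-th power is a sum of return probabilities of a walk, up to a factor $\Delta^k$. There the congestion is low because the transition matrix is symmetric. Our walks will have no such symmetry.

#### 2.1.1 Previous works

The conversion of a probability into a phase is due to Gilyén, Arunachalam and Wiebe [15]. Oshio, Wada and Yamamoto [16] combined such phases with a GHZ state to parallelize amplitude estimation. Copying a register down a spanning tree, and running a distributed algorithm reversibly, are techniques from [8, 10]. The additional point here is that the congestion stays low in superposition.

#### 2.1.2 Quantum algorithm

**Theorem 4 (Algorithm for sums of expectations).** *Let $\epsilon\in(0,1)$. Given a token estimator of size $s\ge\log_2(n/\epsilon)$, a quantum network estimates $\sum_v\mathbb E X_v$ with absolute error $\epsilon$, with probability at least $3/4$, in $O(D)+\mathrm{poly}(s)/\epsilon$ rounds.*

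*Proof.* Using two more seed bits, replace $X_v$ by a fair sign with probability $1/2$. This halves its mean, which we now call $x_v$. Each value of $X_v$ is now taken on at least a quarter of the seeds.

Suppose first that each node $v$ can query the unitary $O_v|\omega\rangle=X_v(\omega)|\omega\rangle$. We perform phase estimation on $e^{i\sum_vx_v/n}$, using a control register of $\log_2(n/\epsilon)+O(1)$ qubits. This register is copied in the computational basis down a breadth-first search tree, in $O(D+s)$ rounds.

Controlled on its copy of the $k$-th qubit, node $v$ applies the phase $e^{i2^kx_v/n}$. It does so by $\lceil2^k/n\rceil$ applications of Lemma A.1, with error $(\epsilon/n)^{O(1)}$ each. The copies are then uncomputed, and the root applies the inverse Fourier transform. This gives the required estimate with probability at least $0.9$. All nodes make their queries at the same times, and there are $O(s^2/\epsilon)$ such times.

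We now implement the queries. Call a tuple of seeds *good* if every edge is crossed by at most $Cs$ tokens, for a large constant $C$. On a good tuple, a deterministic classical algorithm advances all tokens by one step in $O(s^2)$ rounds. It therefore computes all the $X_v$ in $O(s^3)$ rounds. On other tuples, we let it drop the tokens in excess.

We run this algorithm reversibly: messages have fixed length, and nodes keep their entire history. Each node then applies its controlled sign, and the algorithm is run backwards. The result is a diagonal unitary that agrees with the ideal queries on all good tuples.

It remains to bound the weight of the bad tuples in the ideal execution. The seed register of $v$ starts in $|+\rangle$. It is acted on only by $O_v$ and by the reflection about $|+\rangle$. Hence it stays in the span of the uniform superpositions over $X_v^{-1}(1)$ and over $X_v^{-1}(-1)$. At any time, each seed therefore has at most four times its uniform probability.

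For each value of the control register, the state is a product over the nodes. The number of tokens that cross a given edge is thus a sum of independent indicators, with mean at most $4s$. By the Chernoff bound, the bad tuples have probability at most $n^22^{-Cs}$. Replacing the ideal queries one time step at a time changes the final state by $O(s^2/\epsilon)\cdot n2^{-Cs/2}$ in norm, which is negligible for large $C$. ∎

### 2.2 Marginal probabilities

From now on we assume that the system is permissive and has total correlation decay. A *query* is a triple $\kappa=(v,a,\tau)$, where $v$ is free under the pinning $\tau$ and $a$ is allowed at $v$. We say that the query is located at $v$. Its value is $m(\kappa)=\mu_v^\tau(a)$.

#### 2.2.1 Previous works

Anand and Jerrum [17] sample marginals in constant expected time under strong spatial mixing, on graphs of subexponential growth. Unbiased estimators are also available when a cluster expansion converges (see, e.g., [18]). We need neither assumption. We borrow from Chen, Feng, Guo, Zhang and Zou [14] the idea of revealing a sphere in random order, which produces a harmonic sum. The representation of a nonlinear equation by a branching process goes back at least to McKean [19]. We apply it to the error of a local approximation, which is what makes the process subcritical.

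#### 2.2.2 The estimator

**Lemma 5 (Unbiased estimation of marginals).** *There are constants $R\le\rho$ and $0<r\le b/4$, numbers $c(\kappa)\in[b,1]$, and a randomized recursive procedure $\mathrm{Est}(\kappa)\in\{0,\pm1\}$ such that*
$$m(\kappa)=c(\kappa)+r\,\mathbb E[\mathrm{Est}(\kappa)].$$
*The number $c(v,a,\tau)$, and the choices made in a call on $(v,a,\tau)$, depend on $G$ and $\tau$ only within distance $\rho$ of $v$. The call makes at most $\Delta^R$ recursive calls, and at most $1/2$ in expectation. They are located at distance $R$ from $v$, and their pinnings extend $\tau$ only on vertices at distance $R$ from $v$.*

*Proof.* Put $\eta(R)=(2q/b)\,\delta(R)(1+R\ln\Delta)$, which tends to zero. We will choose $R\ge2$, then $r$, and then a second radius $R'\ge2$.

*A local approximation.* Let $\sigma$ be the lexicographically first assignment to the free vertices at distance $R'$ from $v$ for which $\tau\cup\sigma$ is a pinning. Define $c(\kappa)=\mu_v^{\tau\cup\sigma}(a)$. This number is at least $b$, and it is determined within distance $R'+1$.

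Pin the vertices of $\sigma$ one at a time, always choosing one whose current covariance with $v$ is smallest. When $k$ vertices remain, this covariance is at most $\delta(R')/k$. There are at most $\Delta^{R'}$ vertices, so (1) gives
$$|m(\kappa)-c(\kappa)|\le\eta(R').\tag{2}$$

*An exact recursion.* Let $u_1,\dots,u_t$ be an ordering of the free vertices at distance $R$ from $v$. Summing over the assignments $\sigma$ to them that extend $\tau$ to a pinning, we have
$$m(\kappa)=\sum_\sigma\mu_v^{\tau\cup\sigma}(a)\prod_{i=1}^t m(u_i,\sigma_i,\tau\cup\sigma_{<i}).\tag{3}$$
The coefficients $\mu_v^{\tau\cup\sigma}(a)$ are determined locally.

For each ordering and each prefix $\sigma_{<i}$, introduce one variable for the marginal of each allowed spin of $u_i$, except the first allowed spin $s_0$. Replace the marginal of $s_0$ by one minus the sum of these variables. Averaging (3) over all orderings gives a multilinear polynomial $F$ of degree at most $\Delta^R$. Its variables correspond to queries $\kappa_j$, and $m(\kappa)=F(\mathbf m)$, where $\mathbf m=(m(\kappa_j))_j$.

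At $\mathbf m$, the derivative with respect to the variable of a spin $s$ is
$$\frac1{t!}\,\mu^\tau(\sigma_{<i})\Big(\mu_v^{\tau\cup\sigma_{<i},\,u_i=s}(a)-\mu_v^{\tau\cup\sigma_{<i},\,u_i=s_0}(a)\Big).$$
By (1), the bracket is at most $2\,\mathrm{cov}^{\tau\cup\sigma_{<i}}(v,u_i)/b$ in absolute value. Given the prefix, $u_i$ is uniform among $t-i+1$ vertices of the sphere. Hence
$$\|\nabla F(\mathbf m)\|_1\le\frac{2q}{b}\sum_{i=1}^t\frac{\delta(R)}{t-i+1}\le\eta(R).$$
Fix $R$ with $\eta(R)\le1/8$.

*Centering the recursion.* Let $e(\kappa)=(m(\kappa)-c(\kappa))/r$ and $\mathbf c=(c(\kappa_j))_j$. Expand
$$\frac{F(\mathbf c+r\mathbf z)-c(\kappa)}{r}=\sum_S\beta_S\prod_{j\in S}z_j.$$
Then
$$e(\kappa)=\sum_S\beta_S\prod_{j\in S}e(\kappa_j).\tag{4}$$
The number of variables and the coefficients of $F$ are bounded in terms of $R$. By (2), there is a constant $C\ge1$, independent of $r\le1$ and $R'$, such that
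$$|\beta_\emptyset|\le\frac{C\eta(R')}r,\qquad\sum_{|S|=1}|\beta_S|\le\frac18+C\eta(R'),\qquad\sum_{|S|\ge2}|S||\beta_S|\le Cr.$$
Choose a rational $r\le\min\{b/4,1/(8C)\}$, and then $R'$ with $\eta(R')\le r/(8C)$. We obtain
$$|e(\kappa)|\le1,\qquad\sum_S|\beta_S|\le\tfrac12,\qquad\sum_S|S||\beta_S|\le\tfrac12.\tag{5}$$

*The procedure.* $\mathrm{Est}(\kappa)$ selects a set $S$ with probability $|\beta_S|$, and returns $0$ if it selects none. Otherwise it returns $\mathrm{sign}(\beta_S)\prod_{j\in S}\mathrm{Est}(\kappa_j)$, using independent calls.

By (5), the branching process is subcritical and terminates almost surely. Its expectations therefore satisfy (4). Again by (5), the right side of (4) is a contraction in the maximum norm on $[-1,1]$-valued functions of the queries. Hence $\mathbb E[\mathrm{Est}(\kappa)]=e(\kappa)$. The locality claims hold with $\rho=R+R'+1$. ∎

### 2.3 Congestion

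Fix a configuration $\sigma^*$ of positive weight. For an ordering of the vertices, let $P_v$ be the set of vertices that precede $v$, and let $\kappa_v=(v,\sigma_v^*,\sigma^*|_{P_v})$. The chain rule for $\mu(\sigma^*)$ gives
$$\log Z=\log w(\sigma^*)-\sum_v\log m(\kappa_v).\tag{6}$$

Lemma 5 bounds the number of calls that originate from one vertex. It does not bound the number that arrive at one vertex. A ball of radius $O(\log n)$ can contain the whole graph, and the calls might drift toward its center.

We use the fact that a call is never located at a pinned vertex. We will find the vertices that attract too many calls and put them early in the ordering. The difficulty is that changing the ordering also changes the routes of the calls. We resolve it by using random orderings that vary slowly across the graph. A single walk dominates the routes for all of these orderings.

#### 2.3.1 Slowly varying orderings

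A *height function* is a map $h:V\to\mathbb Z_{\ge0}$ that changes by at most one along each edge of $G$. Let $B$ be an integer constant, fixed below. Order the vertices by decreasing $h(u)/B+\xi_u$, where the $\xi_u$ are independent and uniform in $[0,1]$. Given $\xi_v$, the vertices $u\ne v$ belong to $P_v$ independently, with probabilities
$$p_u=\min\Big\{1,\max\Big\{0,\ 1-\xi_v+\frac{h(u)-h(v)}B\Big\}\Big\}.\tag{7}$$
We call these events *coins*. Note that $u$ is always pinned if $h(u)\ge h(v)+B$.

Define a random variable $W_v$ as follows. Draw $\xi_v$ and $P_v$ as above, using randomness private to $v$. Draw $j\ge1$ with probability $2^{-j}$. With $c=c(\kappa_v)$, make $j$ independent calls and set
$$W_v=\log c-\frac{(-2r/c)^j}{j}\prod_{i=1}^j\mathrm{Est}_i(\kappa_v).$$
Then $|W_v|\le\Lambda:=1+\log(1/b)$. By the series of the logarithm, $\mathbb E[W_v\mid P_v]=\log m(\kappa_v)$. Averaging (6) over the ordering gives, for every height function,
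$$\log Z=\log w(\sigma^*)-\sum_v\mathbb EW_v.\tag{8}$$
As in local simulations of random greedy algorithms [20], we toss a coin only when a call first comes within distance $\rho$ of it, and we remember the outcome.

The total number of calls in $W_v$ exceeds $K$ with probability $e^{-\Omega(K)}$. Indeed, this requires either $j>K/4$, or that the first $K$ calls make at least $3K/4$ further calls, and Azuma's inequality bounds the latter event. We fix $K=\Theta(\log(n/\epsilon))$ with a sufficiently large constant.

#### 2.3.2 A dominating walk

Given the coins, let $M(\kappa,\kappa')$ be the expected number of calls on $\kappa'$ made directly by a call on $\kappa$. The *lineage walk* from $v$ starts at $\kappa_v$. In each step it tosses the missing coins within distance $\rho$ of its location. It then moves from $\kappa$ to $\kappa'$ with probability $2M(\kappa,\kappa')$, and dies with the remaining probability. We record a query by its location, its spin and the pins added since $\kappa_v$, so a step does not depend on untossed coins.

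Let $v_0=v,v_1,\dots$ be the locations of this walk. Since $\mathbb Ej=2$, the expected number of calls of $W_v$ located at $u$ at recursion depth $k$ is
$$2\cdot2^{-k}\Pr[v_k=u].\tag{9}$$

Choose $\nu$, the reciprocal of an integer, with $(1+2\nu)^{\Delta^{\rho+1}}\le\sqrt2$. Let $J=1+1/\nu$. Choose integers $L$ and $B$ with $2^{L/2}\ge J$ and $B\ge2(LR+\rho)/\nu$.

The *pilot walk* is the lineage walk with different coins. At the start of each block of $L$ steps it draws $g$ uniformly from $\{0,\nu,2\nu,\dots,1\}$. During that block, each new coin pins its vertex with probability $(g+\nu)/(1+2\nu)$. The pilot walk does not depend on $h$.

**Lemma 6 (Domination).** *For every height function $h$, the expected number of calls of $W_v$ located at $u$ at depth $k$ is at most*
$$2J\cdot\Pr_{\rm pilot}\big[v_k=u,\ \text{and }h(v_i)<h(v)+B\text{ for }1\le i\le k\big].$$

*Proof.* Fix $\xi_v$ and a possible history of $k$ steps of the lineage walk, including its coins. Its locations are unpinned, so their heights are less than $h(v)+B$.

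The function $u\mapsto p_u$ in (7) is $(1/B)$-Lipschitz. The coins of one block lie within distance $LR+\rho$ of the first location of the block. Let $g$ be the grid value closest to the value of $p$ at that location. Then $|p_u-g|\le\nu$ for every coin of the block, so
$$p_u\le g+\nu,\qquad 1-p_u\le1-g+\nu.$$
If the pilot draws this $g$, each coin outcome is at most $1+2\nu$ times more likely for the lineage walk than for the pilot.

A step tosses at most $\Delta^{\rho+1}$ coins, and the transition probabilities given the coins are the same in both walks. The pilot draws the right value in every block with probability $J^{-\lceil k/L\rceil}$. The ratio of the probabilities of the history is therefore at most
$$2^{k/2}J^{\lceil k/L\rceil}\le J2^k.$$
Summing over histories and using (9) proves the claim. ∎

#### 2.3.3 Computing the heights

**Lemma 7 (Blocking set).** *Let $S\subseteq V$ and $T\ge K$. In $\mathrm{poly}(T)$ classical rounds, the network computes a set $H$ with $|H|\le K|S|/T$ such that, with probability $1-n^{-3}$, for all $u$ and all $0\le k\le K$,*
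$$\ell_k(u,H):=\sum_{v\in S}\Pr_{\rm pilot}[v_k=u,\ v_1,\dots,v_k\notin H]\le2T.$$

*Proof.* Start with $H=\emptyset$, and note that $\ell_0\le1$. In stage $k=1,\dots,K$, start a fresh pilot walk from each vertex of $S$. Run it for $k$ steps, and kill it if it steps into the current $H$. Add to $H$ each vertex where at least $T$ surviving walks end. A stage adds at most $|S|/T$ vertices.

If $\ell_k(u,H)>2T$ before stage $k$, then by the Chernoff bound $u$ is added, except with probability $e^{-\Omega(T)}$. Afterwards $\ell_k(u,H)=0$. Enlarging $H$ never increases any $\ell_k$, so the bound follows by induction.

The same induction bounds the running time. In stage $k$, except with probability $ne^{-\Omega(T)}$, each vertex holds $O(T)$ walks before each step. A walk is described by $O(K\log n)$ bits, and a step moves it by the constant distance $R$. Each step thus takes $\mathrm{poly}(T)$ rounds. We drop any walks that exceed this capacity. ∎

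**Lemma 8 (Heights with low congestion).** *In $\mathrm{poly}(K)$ classical rounds, with probability $1-O(1/n)$, the network computes a height function such that, for every $u$, the expected total number of calls of all the $W_v$ located at $u$ at depth at most $K$ is $O(K^2\log^2n)$.*

*Proof.* Put $Q=2\Delta$ and $T=4Q^BK$. Initially $h=0$ and all vertices are *active*. We repeat the following phase.

1. For each height $i$, let $S_i$ be the set of active vertices of height $i$. Compute its blocking set $H_i$ by Lemma 7.
2. Replace $h(x)$ by $\max\{h(x),\ \max_i(i+B-\mathrm{dist}(x,H_i))\}$ for every $x$.
3. Declare active exactly the vertices whose height increased.

The new $h$ is a maximum of $1$-Lipschitz functions, so it is a height function.

Consider the potential $\Phi=\sum_{x\text{ active}}Q^{h(x)}$, which starts at no more than $n$. At most $\Delta^j$ vertices lie at distance $j$ from a given vertex. The potential after a phase is therefore at most
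$$\sum_i|H_i|\sum_{j\ge0}\Delta^jQ^{i+B-j}=2Q^B\sum_i|H_i|Q^i\le\frac{2Q^BK}{T}\,\Phi=\frac\Phi2.$$
Hence no vertex is active after $O(\log n)$ phases, and all heights are at most $\log_Qn$. In particular, step 2 takes $O(\log n)$ rounds of comparisons between neighbors.

Assign each vertex $v$ to the last phase in which it is active, and to its height $i$ in that phase. This height is final. The corresponding set $H_i$ has final height at least $i+B$. So the event in Lemma 6 implies that the pilot walk from $v$ avoids $H_i$.

By Lemma 7, each pair of a phase and a height contributes at most $4JT$ expected calls at $u$ at each depth. There are $O(\log^2n)$ such pairs and $K+1$ depths. ∎

### 2.4 Log-partition function

**Theorem 9 (Algorithm for log-partition functions).** *Fix $\Delta$, and a permissive spin system with total correlation decay on a class of graphs of maximum degree $\Delta$. Let $G$ be a graph of this class, given as a subgraph of a network with $n$ nodes and diameter $D$, and let $\epsilon\in(0,1)$. Algorithm 1 returns $\log Z(G)$ with absolute error $\epsilon$, with probability at least $2/3$, in $O(D)+\mathrm{polylog}(n/\epsilon)/\epsilon$ quantum CONGEST rounds.*

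**Algorithm 1** (Quantum algorithm for the log-partition function)

1. Compute a configuration $\sigma^*$ of positive weight, and collect $\log w(\sigma^*)$.
2. Compute the heights of Lemma 8. Each vertex learns $G$, $\sigma^*$ and $h$ within distance $\rho$.
3. Let the token of $v$ evaluate $W_v$ and return a random sign $X_v$ with mean $W_v/\Lambda$. If it needs more than $K$ calls, it returns $+1$.
4. Use Theorem 4 to obtain an estimate $\Sigma$ of $\sum_v\mathbb EX_v$ with error $\epsilon/(2\Lambda)$.
5. Return $\log w(\sigma^*)-\Lambda\Sigma$.

*Proof.* For step 1, color $G$ properly with a constant number of colors in $O(\log^*n)$ rounds [21]. Assign allowed spins greedily, one color class at a time. The logarithm of the weight is summed over a spanning tree.

The token traverses its tree of calls depth first, carrying the tossed coins and the pending queries. It has $\mathrm{poly}(K)$ bits and takes $O(K)$ steps. Nodes outside $G$ return a fair sign.

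We make every random choice, here and in Lemma 7, with $O(K)$ bits of precision. This and the truncation at $K$ calls change the law of each token by at most $\epsilon/(10\Lambda n)$ in total variation. By (8), the resulting bias on $\log Z$ is at most $\epsilon/5$.

A token crosses only edges within distance $R$ of one of its calls. By Lemma 8, the expected number of tokens that cross any edge is $\mathrm{poly}(K)$. We thus have a token estimator of size $\mathrm{poly}(K)$, and Theorem 4 concludes the proof. ∎

**Corollary 10 (Circuits).** *Under the same assumptions, for an $n$-vertex graph $G$ one can construct a quantum circuit with $\widetilde O(n/\epsilon)$ gates and depth $\widetilde O(1/\epsilon)$ that estimates $\log Z(G)$ with absolute error $\epsilon$, with probability at least $2/3$.*

*Proof.* Take as the network the union of $G$ and a balanced binary tree. It has bounded degree and $D=O(\log n)$. In each round of the algorithm, each node applies $\mathrm{poly}(K)$ gates. ∎

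## 3 Applications in graph theory

We verify Definition 2 for three counting problems. In each corollary, $\Delta$ and the rational parameters are fixed, and $G$ has maximum degree at most $\Delta$.

### 3.1 Estimating the number of independent sets

The hard-core model is permissive, because a vertex can always be left unoccupied. The decay that we need is known [22, 23]. We include a short version of the argument, based on Weitz's recursion [2].

**Corollary 11.** *For $\Delta\ge3$ and $0<\lambda<\lambda_c(\Delta)$, a quantum network approximates the hard-core partition function with relative error $\epsilon$ in $O(D)+\mathrm{polylog}(n/\epsilon)/\epsilon$ rounds.*

*Proof.* A pinning amounts to deleting vertices, which does not decrease distances. Give each vertex $u$ its own activity $\lambda_u$. Let $p$ be the occupation probability of $v$, and $y=p/(1-p)$. Let $u_1,u_2,\dots$ be the neighbors of $v$, and let $p_i,y_i$ be the same quantities for $u_i$ in $G-\{v,u_1,\dots,u_{i-1}\}$. Then
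$$y=\lambda_v\prod_i(1-p_i),\qquad \mathrm d\log y=\mathrm d\log\lambda_v-\sum_ip_i\,\mathrm d\log y_i.$$
The covariance of the occupations of $v$ and $u$ is $p(1-p)\,\partial\log y/\partial\log\lambda_u$. Unrolling the recursion, its absolute value is at most the sum of $p^{(1)}\cdots p^{(k)}$ over the recursion paths from $v$ to $u$. Here $p^{(j)}$ is the probability at depth $j$.

Below the root, each node has at most $d=\Delta-1$ children. Pad the $p_i$ with zeros to $d$ values, and let $\bar p$ be their mean. The function $(d^2x-1)(1-x)^d$ on $[0,1]$ has maximum $1/\lambda_c$, attained at $x=1/d$. Since $y\le\lambda(1-\bar p)^d$, we get $y(d^2\bar p-1)<1$, which means $d^2p\bar p<1$. By concavity and compactness,
$$\sum_i\sqrt{p\,p_i}\le d\sqrt{p\bar p}\le\theta$$
for a constant $\theta<1$.

Now $p^{(1)}\cdots p^{(k)}\le\prod_{j<k}\sqrt{p^{(j)}p^{(j+1)}}$, so the paths of length $k$ have total weight at most $\Delta\theta^{k-1}$. Summing over $k\ge R$ gives $\delta(R)=O(\theta^R)$, and Theorem 9 applies. ∎

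### 3.2 Estimating the number of matchings

**Corollary 12.** *For every $\lambda>0$, a quantum network approximates $\sum_M\lambda^{|M|}$, summed over the matchings of $G$, with relative error $\epsilon$ in $O(D)+\mathrm{polylog}(n/\epsilon)/\epsilon$ rounds.*

*Proof.* This is the hard-core model on the line graph. The network simulates the line graph with constant overhead by assigning each edge to an endpoint. A pinning deletes edges and vertices of $G$.

We use the recursion of [24]. Let $x_{G,a}$ be the probability that $a$ is unmatched, and $p_{au}$ the probability that the edge $au$ is used. Then
$$x_{G,a}^{-1}=1+\sum_u\lambda_{au}x_{G-a,u},\qquad p_{au}=\lambda_{au}\,x_{G,a}\,x_{G-a,u}.$$
Hence
$$\mathrm d\log x_{G,a}=-\sum_up_{au}\,(\mathrm d\log\lambda_{au}+\mathrm d\log x_{G-a,u}),$$
and $\sum_up_{au}\le\theta:=\lambda\Delta/(1+\lambda\Delta)$.

The covariance of two edges $e,f$ is $p_e\,\partial\log p_e/\partial\log\lambda_f$. An edge at distance $R$ from $e$ in the line graph appears only at depth at least $R$ of the two recursions for $p_e$. So $\delta(R)\le2\sum_{k\ge R}\theta^k$. ∎

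### 3.3 Estimating the number of colorings

**Corollary 13.** *For $\Delta\ge3$ and $q\ge11\Delta/6$, a quantum network approximates the number of proper $q$-colorings with relative error $\epsilon$ in $O(D)+\mathrm{polylog}(n/\epsilon)/\epsilon$ rounds.*

*Proof.* The system is permissive because $q>\Delta$. The quantity $\mathrm{cov}^\tau(v,u)$ is at most the sum, over pairs of allowed spins at $v$, of the total variation distance between the resulting marginals at $u$. Lemma A.2 then gives an exponentially decaying $\delta$. ∎

## 4 Lower bounds

Both proofs use the standard two-party simulation. Alice and Bob each own part of the nodes. If $C$ edges join the two parts, they can simulate $T$ rounds by exchanging $O(TC\log n)$ bits, or qubits in the quantum case.

### 4.1 Classical networks

**Theorem 14.** *Fix one of the following models: independent sets with activity $\lambda>0$, matchings with activity $\lambda>0$, or $q$-colorings with $q\ge3$. There is $c>0$ such that every randomized CONGEST algorithm that approximates $Z(G)$ within a factor $\exp(n^c)$ needs at least $n^c$ rounds, for infinitely many $n$. This holds when the network is $G$, with maximum degree $3$ and diameter $O(\log n)$.*

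*Proof.* We start with independent sets. The plan is to make an inner product of the players' inputs appear in the second-order term of $\log Z$.

*Paths are weak interactions.* Consider the transfer matrix $\begin{pmatrix}1&\sqrt\lambda\\ \sqrt\lambda&0\end{pmatrix}$, with eigenvalues $\alpha_+>0>\alpha_-$ and unit eigenvectors $\phi_+>0$ and $\phi_-$. Put
$$\theta=\alpha_-/\alpha_+\in(-1,0),\qquad\psi(a)=\lambda^{-a/2}\phi_+(a),\qquad g=\phi_-/\phi_+.$$
The function $g$ is not constant. Summing over the interior spins of a path of length $\ell$ with end spins $a,a'\in\{0,1\}$ gives
$$\alpha_+^\ell\,\psi(a)\psi(a')\big(1+\theta^\ell g(a)g(a')\big).\tag{10}$$

*The graph.* Let $d$ be a large power of two. A *connector* consists of two complete binary trees with $d$ leaves each, one for Alice and one for Bob. Their roots are joined to a middle vertex, which has one more neighbor, called the anchor.

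A *block* has $4d$ connectors, named $(\mathrm L,i,s)$ and $(\mathrm R,j,s)$ for $i,j\in[d]$ and $s\in\{\pm1\}$. Alice has an input $x\in\{\pm1\}^{d\times d}$ for the block. For all $i,j,s$, she joins her $j$-th leaf of $(\mathrm L,i,s)$ to her $i$-th leaf of $(\mathrm R,j,sx_{ij})$ by a path of length $\ell$, called a *link*. Bob does the same on his leaves, with an input $y$.

The graph has $k$ blocks, each with its own inputs, so each player has $N=kd^2$ bits. All anchors are joined, by paths of length $\ell'$, to distinct leaves of one balanced binary tree. Bob owns his trees and links, and Alice owns the rest. The cut has $4kd$ edges, and the maximum degree is three.

*Expanding the partition function.* Apply (10) to all links and anchor paths. For a suitable $\ell'=O(\log(kd))$, dropping the last factor of (10) on the anchor paths changes $\log Z$ by at most one.

Let $\mathbb E$ refer to independent connectors, each with the extra weight $\psi$ on its leaves and anchor. For a link $e$ with ends $u,u'$, put $Y_e=g(\sigma_u)g(\sigma_{u'})$. With $t=\theta^\ell$, we have
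$$\log Z=C_0+4kd^2\ell\log\alpha_++\sum_{\text{blocks}}f(t)+O(1),\qquad f(t)=\log\mathbb E\prod_e(1+tY_e),\tag{11}$$
where the product is over the links of the block, and $C_0$ does not depend on $\ell$.

For complex $t$ with $|t|\le c_0/d^2$, where $c_0$ is a small constant, the product is within $1/2$ of one. So $f$ is analytic and bounded by one on this disk. Its Taylor polynomial of degree four therefore has error $O(d^{10}|t|^5)$ on the disk of half that radius. Its coefficient of $t^2$ is
$$\sum_{\{e,e'\}}\mathrm{Cov}(Y_e,Y_{e'})-\frac12\sum_e(\mathbb EY_e)^2.$$
Each player can compute the terms that involve only their own links. We now evaluate the mixed terms.

By symmetry, $g$ has the same mean $\bar g$ at all leaves. It also has the same covariance $\gamma$ between any leaf of Alice and any leaf of Bob in one connector. A link of Alice and a link of Bob have covariance $0$, $\bar g^2\gamma$ or $2\bar g^2\gamma+\gamma^2$, according to whether they share zero, one or two connectors. Each connector meets $d$ links of each player. The mixed terms of a block thus add up to
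$$4d^3\bar g^2\gamma+2\gamma^2\,\big|\{(i,j):x_{ij}=y_{ij}\}\big|.\tag{12}$$

The spins on the path between the two leaves form a Markov chain of length $O(\log d)$. A vertex of this path is occupied with probability zero if its predecessor is occupied, and with probability bounded below by a constant otherwise. The covariance is a constant times the variance of the first spin times the product of these differences. Hence $|\gamma|\ge d^{-O(1)}$.

*The reduction.* Choose the least $\ell$ with $|t|\le\gamma^4d^{-11}$, and set $k=\lceil d/(\gamma t)^4\rceil$. Then $n=d^{O(1)}$, the diameter is $O(\log n)$, and $kd^{10}|t|^5=O(1)$. For small $c$, the algorithm estimates $\log Z$ with error at most $n^c\le d$.

The players run it for the five link lengths $\ell,\dots,\ell+4$, and take medians to reduce the failure probability. By (11), they obtain the values of a polynomial of degree four at $t,t\theta,\dots,t\theta^4$, with error $O(d)$. Inverting a fixed Vandermonde matrix gives $t^2$ times its quadratic coefficient, with error $O(d)$.

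Bob sends his own contribution to this coefficient, using $O(\log n)$ bits. By (12), Alice learns the number of positions where the inputs agree, with error $O(d/(\gamma t)^2)$. This error is $o(\sqrt N)$, because $\sqrt N\ge d^{3/2}/(\gamma t)^2$.

By Lemma A.3, a $T$-round algorithm must satisfy $Tkd\log n=\Omega(kd^2)$. Hence $T=\Omega(d/\log n)$, which is at least $n^c$ for small $c$.

*Matchings.* Use the same graph, and apply the argument to the hard-core model on its line graph. Pendant edges play the role of leaves, and a link becomes a path of length $\ell+1$. The edges on a path through a connector again form a Markov chain, since each of them separates the earlier ones from the later ones.

*Colorings.* A path of length $\ell$ contributes $q^{-1}(q-1)^\ell(1+\theta^\ell Y)$, where $\theta=-1/(q-1)$ and $Y=q\mathbf 1[a=a']-1$. Write $Y=\sum_{i=1}^{q-1}\chi_i(a)\chi_i(a')$ in an orthonormal basis of functions with mean zero. Two leaves at distance $s$ in a connector satisfy $\mathbb E[\chi_i\chi_j]=\theta^s\mathbf 1[i=j]$. So a link of Alice and a link of Bob have covariance $(q-1)\theta^{2s}$ if they share two connectors, and zero otherwise. Thus (12) holds with $\bar g=0$ and $\gamma^2=(q-1)\theta^{2s}\ge d^{-O(1)}$, and the rest is unchanged. ∎

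### 4.2 Quantum networks above the uniqueness threshold

We combine Sly's gadget [3], which was used for a locality lower bound in [12], with a construction that has a small cut. In this theorem the network has edges outside $G$, which keep its diameter small.

**Theorem 15.** *Fix $\Delta\ge3$ and $\lambda>\lambda_c(\Delta)$. There is $c>0$ such that every quantum CONGEST algorithm that approximates the hard-core partition function of a subgraph of maximum degree $\Delta$ within a factor $\exp(n^c)$ needs at least $n^c$ rounds, for infinitely many $n$. This holds in bounded-degree networks of diameter $O(\log n)$.*

*Proof.* We reduce from disjointness of $x,y\in\{0,1\}^N$, where $N=2^m$.

*A constraint graph.* Alice builds a circuit of size $O(N\log N)$, with NAND gates and negations, that maps the bits $z_1,\dots,z_m$ of an index $i$ to $x_i$. She creates a vertex for each input, a vertex for each gate, and a reference vertex $z_0$. Each of these vertices is joined by an edge to a twin, which represents its negation.

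For a gate $g$ with distinct input literals $a,a'$, she adds the triangles $\{a,a',g\}$, $\{a,z_0,g\}$ and $\{a',z_0,g\}$. She also joins the output gate to $z_0$. Parallel edges are kept.

Assign signs to the vertices, and call an edge constraint or a triangle constraint *satisfied* if it is not monochromatic. Read a vertex as true when its sign differs from that of $z_0$. The three triangles of a gate are then satisfied exactly when $g=\mathrm{NAND}(a,a')$. So the assignments that satisfy all of Alice's constraints correspond to a sign of $z_0$ together with an index $i$ such that $x_i=1$. Because of the twins, each such assignment has equally many signs of each kind.

Bob does the same for $y$. For $0\le j\le m$, a *cross edge* joins Alice's $z_j$ to the twin of Bob's $z_j$. All constraints can be satisfied together if and only if $x$ and $y$ intersect.

*The hard-core instance.* Replace each of the $M=O(N\log N)$ vertices by a copy of the gadget of Lemma A.4, with $t=N^4$. Give the edges inside each player's part multiplicity $k_1=N^2$, and the cross edges multiplicity $k_2=\lceil N^{1/4}\rceil$.

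Realize an edge of multiplicity $k$ by $k$ edges between unused terminals of the two sets $T^+$, and $k$ edges between unused terminals of the two sets $T^-$. There are enough terminals, and the resulting graph $G$ has maximum degree $\Delta$ and size $n=\mathrm{poly}(N)$.

Under the product distributions of Lemma A.4, consider the probability that none of these $2k$ edges has both ends occupied. It is $((1-q_+^2)(1-q_-^2))^k$ for equal phases, and $(1-q_+q_-)^{2k}$ for opposite phases. The ratio is $\vartheta^k$, where $\vartheta<1$ because $q_+\ne q_-$. Since $M/t=o(1)$, we obtain
$$Z(G)=(1\pm o(1))\,C_1\sum_{z\in\{\pm\}^M}\pi(z)\,\vartheta^{\mathrm{loss}(z)}.$$
Here $\pi$ is the product distribution of the phases. The loss is the total multiplicity of the monochromatic edges, minus the unavoidable $k_1$ for each triangle. The players can compute $C_1$ after exchanging the sizes of their circuits.

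At most $4N^2$ assignments satisfy all the constraints inside both parts. They all have the same probability $\pi_0\ge N^{-O(M)}$, as they are balanced. If $x$ and $y$ intersect, the sum is at least $\pi_0$. Otherwise it is at most
$$4N^2\pi_0\vartheta^{k_2}+\vartheta^{k_1}=\pi_0\,e^{-\Omega(N^{1/4})}.$$
For small $c$, an approximation within $\exp(n^c)$ therefore decides disjointness.

To form the network, add a balanced binary tree on each player's nodes and join the two roots. The degree is bounded, the diameter is $O(\log n)$, and the cut has $O(N^{1/4}\log N)$ edges. By Lemma A.3, the number of rounds is $\Omega(N^{1/4}/\log^2N)$. ∎

## 5 Conclusions and future works

On bounded-degree graphs, total correlation decay in a permissive spin system suffices for approximate counting in $O(D)+\mathrm{polylog}(n)$ quantum rounds. For independent sets, matchings and colorings in the ranges of Section 3, this is exponentially faster than any classical algorithm when the diameter is logarithmic. For independent sets of subgraphs, the uniqueness threshold is exactly where the quantum round complexity changes from polylogarithmic to polynomial.

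We did not optimize the exponents of the lower bounds, and the constants in the algorithm grow quickly near the threshold. The critical activity $\lambda=\lambda_c(\Delta)$ remains open, as does the case of unbounded degree. It would also be interesting to find an analogue of Lemma 5 for the spectral sum $\mathrm{Tr}[e^{-\beta H}]$ of a local quantum Hamiltonian, beyond the range of the cluster expansion.

## Appendix A. Useful subroutines and known results

**Lemma A.1 (From expectations to phases [15, 25]).** *Let $O$ be a diagonal unitary with entries $\pm1$, and let $x=\langle+|O|+\rangle$. For $|t|\le1$ and $\eta\in(0,1/2)$, there is a circuit that maps $|+\rangle|0\rangle$ to within $\eta$ of $e^{itx}|+\rangle|0\rangle$. It consists of $O(\log(1/\eta))$ controlled applications of $O$ and of $2|+\rangle\langle+|-I$, and $\mathrm{polylog}(1/\eta)$ gates on the ancillas.*

This is Hamiltonian simulation for the block-encoding $O$ of the $1\times1$ matrix $x$.

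**Lemma A.2 (Influence decay for colorings [14]).** *Let $\Delta\ge3$ and $q\ge11\Delta/6$. There are $C$ and $\theta<1$ such that, for proper $q$-colorings of any graph of maximum degree $\Delta$, any pinning $\tau$, any allowed spins $a,a'$ at a free vertex $v$, and any $R\ge1$,*
$$\sum_{\mathrm{dist}(u,v)=R}d_{\rm TV}\big(\mu_u^{\tau,\,v=a},\mu_u^{\tau,\,v=a'}\big)\le C\theta^R.$$

This combines two results of [14]: these colorings satisfy coupling independence, and coupling independence implies exponential decay of the total influence.

**Lemma A.3 (Communication lower bounds).** *Let Alice and Bob hold strings of length $N$.*

1. *Deciding whether the strings agree in at least $N/2+\sqrt N$ or at most $N/2-\sqrt N$ positions requires $\Omega(N)$ bits of bounded-error randomized communication [26].*
2. *Deciding whether the strings have a common $1$ requires $\Omega(\sqrt N)$ qubits of bounded-error quantum communication [27].*

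**Lemma A.4 (Phase gadgets [3, 4]; see also [28]).** *Let $\Delta\ge3$ and $\lambda>\lambda_c(\Delta)$. There are $0<q_-<q_+<1$ such that, for every large $t$, the following exist: a graph of maximum degree $\Delta$ with $\mathrm{poly}(t)$ vertices; disjoint sets $T^+,T^-$ of $t$ terminals each, all of degree at most $\Delta-1$; and a phase in $\{+,-\}$ for each independent set. Under the hard-core distribution:*

1. *Each phase has probability at least $1/\mathrm{poly}(t)$.*
2. *Given phase $z$, the probability of every terminal configuration is within a factor $1\pm1/t$ of its probability under the product distribution that occupies the vertices of $T^{z}$ with probability $q_+$ and those of $T^{-z}$ with probability $q_-$.*
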